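\documentclass[final,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{Eigenvalue Assignment for Active Disturbance Rejection Control by Polynomial Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Berneburg, Shishika and Nowzari on linear active disturbance rejection control (ADRC). The theorem concerns a third-order linear SISO plant with relative degree three, known parameters and a constant disturbance. It states that the ADRC gains can produce any real monic closed-loop characteristic polynomial of degree seven, whatever nonzero estimate of the input coefficient is used. The original proof expands a $7\times7$ symbolic determinant and solves seven coefficient equations. We instead show that the controller's denominator and numerator are the upper and lower halves of the product of two polynomials whose coefficients are the gains. The gains then come from one division and one real factorization. The proof applies unchanged to every plant whose order equals its relative degree, which is the extension conjectured by the same authors.
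\end{abstract}

\section{Introduction}

When an observer contains an exact model of the plant, the separation principle splits eigenvalue assignment into two independent problems. Active disturbance rejection control (ADRC) does without such a model~\cite{han}. Its extended state observer (ESO) treats the plant as a chain of integrators and estimates everything else as a disturbance. As a result, the separation principle fails on a general plant, and the usual remedy is to make the observer fast by raising a single bandwidth parameter~\cite{gao}. However, fast observers amplify noise, so it is natural to ask which eigenvalues can be reached when all of the gains are free.

The work~\cite{bsn} answers this for third-order linear plants with relative degree three and a constant disturbance: every real monic polynomial of degree seven is the closed-loop characteristic polynomial for some gains~\cite[Theorem~IV.4]{bsn}. Its proof first treats the nominal plant, a pure chain of integrators, using controllability and observability. It then expands the nominal and the general $7\times7$ characteristic determinants, recognizes the coefficients of the first inside those of the second, and solves seven equations by substitution. Because this calculation is specific to order three, other orders are left as a conjecture~\cite[Conjecture~IV.8]{bsn}.

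Other works study ADRC through its transfer function. The work~\cite{herbst} writes this function with an adjugate and a determinant, notes that a zero column of the controller's state matrix yields an integrator, and tabulates the coefficients for orders one and two. In the other direction,~\cite{zhou} shows that ADRC can realize strictly proper controllers that contain an integrator. A second proof of the assignment theorem, based on that result, is outlined in~\cite[Remark~IV.5]{bsn}. However, that route moves the difficulty into the realization result, which needs its own state-space argument. (Our description of~\cite{zhou} relies on the account in~\cite{bsn}.)

Therefore, this paper aims at a proof that needs neither the coefficient calculation nor a realization or pole placement theorem. Its contribution is such a proof, valid for any linear SISO plant with equal order and relative degree, known parameters and a constant disturbance. It covers both the theorem and the conjecture of~\cite{bsn}. We take the idea of comparing with the nominal plant from~\cite{bsn}, the form of the controller's transfer function is as in~\cite{herbst}, and assigning poles through a polynomial equation is classical~\cite{kucera}. The simplification comes from using one formula for the closed-loop polynomial twice. On the nominal plant it identifies the controller in terms of the gains, and on the true plant it turns the design into a division with remainder.

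\section{Notation}

All polynomials have real coefficients. The $i$th standard basis column is $e_i$, and $\adj$ denotes the adjugate. The $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere is $J_m$. For a column $c\in\real^m$, we use the two companion determinants
\begin{align}
\det(sI-J_m+e_mc^T)&=s^m+c_ms^{m-1}+\dots+c_1,\label{eq:row}\\
\det(sI-J_m+c\,e_1^T)&=s^m+c_1s^{m-1}+\dots+c_m.\label{eq:col}
\end{align}
The characteristic polynomial of $X$ is the monic polynomial $\det(sI-X)$. This is also the polynomial computed in~\cite{bsn}, although it is written there as $\det(X-Is)$.

\section{Canonical Form and ADRC}

Fix an integer $\rho\geq1$. The plant, in the canonical form of~\cite{bsn}, is
\begin{align}\label{eq:plant}
\dot x=(J_\rho+B\mathbf a)x+B(d+bu),\qquad y=Cx,
\end{align}
where $x\in\real^\rho$, $B=e_\rho$ and $C=e_1^T$. Its parameters are $\mathbf a=[a_1\ \cdots\ a_\rho]$ and $b\neq0$, and the disturbance $d$ is constant. The controller is
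\begin{align}\label{eq:adrc}
u&=-\frac1{\hat b}(K\hat x+\hat d),\notag\\
\begin{bmatrix}\dot{\hat x}\\ \dot{\hat d}\end{bmatrix}
&=J_{\rho+1}\begin{bmatrix}\hat x\\ \hat d\end{bmatrix}
+\hat bB_eu-G(\hat x_1-y),
\end{align}
where $B_e=e_\rho\in\real^{\rho+1}$. The gains are $K=[k_1\ \cdots\ k_\rho]$ and $G=[g_1\ \cdots\ g_{\rho+1}]^T$, and $\hat b\neq0$ is an estimate of $b$ which may even have the wrong sign. We set $\beta\triangleq b/\hat b$ and store the other parameters in three monic polynomials,
\begin{align*}
P(s)&\triangleq s^\rho-a_\rho s^{\rho-1}-\dots-a_1,\\
k(s)&\triangleq s^\rho+k_\rho s^{\rho-1}+\dots+k_1,\\
g(s)&\triangleq s^{\rho+1}+g_1s^\rho+\dots+g_{\rho+1}.
\end{align*}
Choosing the gains is the same as choosing $k$ and $g$.

\subsection{Closed-Loop System}

Let $L\triangleq[K\ \ 1]$ and $C_e\triangleq[C\ \ 0]$. After $u$ is substituted in~\eqref{eq:adrc}, the controller has state matrix
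\begin{align*}
F\triangleq J_{\rho+1}-B_eL-GC_e,
\end{align*}
whose last column is $B_e-B_e=0$. The shifted state $w\triangleq[\hat x^T\ \ \hat d-d/\beta]^T$ therefore satisfies $\dot w=Fw+Gy$. Since also $d+bu=-\beta Lw$, the closed loop is
\begin{align}\label{eq:loop}
\begin{bmatrix}\dot x\\ \dot w\end{bmatrix}
=\begin{bmatrix}J_\rho+B\mathbf a&-\beta BL\\ GC&F\end{bmatrix}
\begin{bmatrix}x\\ w\end{bmatrix}.
\end{align}
Let $Q(s)$ be the characteristic polynomial of this matrix. In~\cite{bsn}, the closed-loop matrix $A_{CL}$ is written in the coordinates $x$, $\tilde x=\hat x-x$ and $\tilde d=\beta\hat d-d=\beta w_{\rho+1}$. These are an invertible linear function of $(x,w)$, so $Q(s)=\det(sI-A_{CL})$.

\section{Eigenvalue Assignment with Known Plant Parameters}

As in~\cite{bsn}, the designer may use the plant parameters to select the gains, although the ESO does not contain them.

\begin{problem}[ADRC Eigenvalue Assignment]\label{prob}
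Given $\mathbf a$, $b$, $\hat b$ and a real monic polynomial $Q^*$ of degree $2\rho+1$, find real gains $K$ and $G$ for which $Q=Q^*$.
\end{problem}

We begin with the separation principle for the nominal plant. It is standard, and we include its proof for completeness.

\begin{lemma}[Nominal Plant]\label{lm:nominal}
If $\mathbf a=0$ and $\beta=1$, then $Q=kg$.
\end{lemma}

\begin{proof}
In terms of $\varepsilon\triangleq w-[x^T\ \ 0]^T$, system~\eqref{eq:loop} reads
\begin{align*}
\dot x=(J_\rho-BK)x-BL\varepsilon,\quad
\dot\varepsilon=(J_{\rho+1}-GC_e)\varepsilon.
\end{align*}
This is block triangular. By~\eqref{eq:row} and~\eqref{eq:col}, the diagonal blocks have characteristic polynomials $k$ and $g$.
\end{proof}

We can now solve the general problem.

\begin{theorem}[Arbitrary Eigenvalue Assignment]\label{th:main}
Consider the plant~\eqref{eq:plant} with constant $d$ under the controller~\eqref{eq:adrc}, for any $\rho\geq1$, any real $\mathbf a$ and any nonzero real $b$ and $\hat b$. For every real monic polynomial $Q^*$ of degree $2\rho+1$, there are real gains $K$ and $G$ such that
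\begin{align*}
\det(sI-A_{CL})=Q^*(s).
\end{align*}
\end{theorem}

\begin{proof}
For any gains, $F$ has a zero column, so we can define polynomials $D$ and $N$ by
\begin{align*}
sD(s)=\det(sI-F),\qquad N(s)=L\adj(sI-F)\,G.
\end{align*}
Then $D$ is monic of degree $\rho$, $\deg N\leq\rho$, and neither depends on $\mathbf a$ or $\beta$.

For real $s$ that is not an eigenvalue of $F$, let $h$ be the scalar $L(sI-F)^{-1}G=N/(sD)$. Taking the Schur complement of the block $sI-F$ gives
\begin{align*}
Q=sD\,\det(sI-J_\rho-B\mathbf a+\beta hBC)=sD\,(P+\beta h).
\end{align*}
The last step is~\eqref{eq:row}, since the term $\beta hBC$ only replaces $a_1$ with $a_1-\beta h$. Hence, as polynomials,
\begin{align}\label{eq:true}
Q=sP\,D+\beta N.
\end{align}
This holds for every plant, with the same $D$ and $N$. Applying it with $P=s^\rho$ and $\beta=1$, Lemma~\ref{lm:nominal} gives
\begin{align}\label{eq:halves}
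kg=s^{\rho+1}D+N.
\end{align}

To choose the gains, divide $Q^*$ by $sP$ and call the remainder $\beta N^*$, so that
\begin{align}\label{eq:divide}
Q^*=sP\,D^*+\beta N^*
\end{align}
with $D^*$ monic of degree $\rho$ and $\deg N^*\leq\rho$. The polynomial
\begin{align}\label{eq:T}
T\triangleq s^{\rho+1}D^*+N^*
\end{align}
is real and monic of degree $2\rho+1$, so it is a product of one linear factor and $\rho$ quadratic factors, all real and monic. Let $k$ be the product of $\lfloor\rho/2\rfloor$ of the quadratics, times the linear factor if $\rho$ is odd, and let $g=T/k$. These are monic of degrees $\rho$ and $\rho+1$, so they define gains $K$ and $G$.

For these gains, \eqref{eq:halves} and~\eqref{eq:T} are the same polynomial. Its terms of degree at most $\rho$ give $N=N^*$, and the others give $D=D^*$. By~\eqref{eq:true} and~\eqref{eq:divide}, $Q=Q^*$.
\end{proof}

No step assumes distinct roots, coprime polynomials or nonzero gains.

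\begin{remark}[Relationship to~\cite{bsn}]
The case $\rho=3$ is~\cite[Theorem~IV.4]{bsn}, and $T$ is then the auxiliary polynomial~(14) of that paper. The fourteen coefficient formulas in its equations~(12) and~(13) are what one would obtain by multiplying out~\eqref{eq:halves} and~\eqref{eq:true}, and its seven substitutions amount to the division~\eqref{eq:divide}. The proof above needs none of them, because it never evaluates the determinant and adjugate that define $D$ and $N$.
\end{remark}

\begin{remark}[Plants of Arbitrary Relative Degree]
The statement for general $\rho$ is~\cite[Conjecture~IV.8]{bsn}. The plant in that conjecture is written with $bd$ in place of $d$, which only rescales the constant disturbance.
\end{remark}

\begin{remark}[Non-Uniqueness of Solutions]\label{rm:all}
The construction finds every solution of Problem~\ref{prob}. If $Q=Q^*$, uniqueness of division in~\eqref{eq:true} forces $D=D^*$ and $N=N^*$, and then $kg=T$ by~\eqref{eq:halves}. Conversely, the last step of the proof applies whenever $kg=T$. So the solutions correspond exactly to the real monic divisors $k$ of $T$ of degree $\rho$. They also share the transfer function from $y$ to $-u$, which is
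\begin{align}\label{eq:tf}
H_{ADRC}(s)=\frac1{\hat b}L(sI-F)^{-1}G=\frac{N(s)}{\hat b\,sD(s)}.
\end{align}
Thus, when the observer starts at zero, the choice of divisor has no effect on $u(t)$ or $x(t)$. For this initialization, that answers the question in~\cite[Remark~IV.6]{bsn}.
\end{remark}

\section{Recovering Model-Based Observers}

For third-order plants, \cite[Section~VI]{bsn} invokes~\cite{zhou} to show that ADRC can reproduce a controller whose observer contains the plant model. That controller is~\eqref{eq:adrc} with gains $K^*$ and $G^*$, with $b$ in place of $\hat b$, and with $J_{\rho+1}+B_e[\mathbf a\ \ 0]$ in place of $J_{\rho+1}$. Identity~\eqref{eq:halves} gives a direct proof of this fact and of the realization result behind it.

\begin{corollary}[Model-Based Observer Performance]
Let $\hat b\neq0$, and let $H^*=N^\circ/(sD^\circ)$ with $D^\circ$ monic of degree $\rho$ and $\deg N^\circ\leq\rho$. Then $H_{ADRC}=H^*$ for some real $K$ and $G$. In particular, $H^*$ may be the transfer function of the model-based controller, for any $\mathbf a$, $b\neq0$, $K^*$ and $G^*$.
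\end{corollary}

\begin{proof}
Factor $s^{\rho+1}D^\circ+\hat bN^\circ$ as $kg$, as in the proof of Theorem~\ref{th:main}. Then~\eqref{eq:halves} gives $D=D^\circ$ and $N=\hat bN^\circ$, and~\eqref{eq:tf} gives the first claim. The model-based controller is strictly proper with $\rho+1$ states, and the last column of its state matrix is again zero. Its transfer function therefore has the required form.
\end{proof}

\section{Numerical Example}

As an illustration, take the plant simulated in~\cite{bsn}, with $\mathbf a=[4\ \ 1\ \ 2]$, $b=-1$ and $\hat b=1$, and the desired eigenvalues $-2,-2.2,\dots,-3.2$. Dividing $Q^*$ by $sP=s^4-2s^3-s^2-4s$ and using $\beta=-1$ gives
\begin{align*}
T={}&s^7+20.2s^6+182.8s^5+997.68s^4-3820.5984s^3\\
&-4126.15488s^2-6026.7648s-738.01728.
\end{align*}
Two designs for these eigenvalues are reported in~\cite{bsn}. The first is
\begin{align*}
K&=[0.1513,\ 1.2608,\ 1.0586],\\
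G&=[19.1414,\ 161.2754,\ 802.6627,\ -4876.5604]^T,
\end{align*}
and the second is
\begin{align*}
K&=[1538.2,\ 232.01,\ 22.312],\\
G&=[-2.1117,\ -2.0954,\ -3.8457,\ -0.4798]^T.
\end{align*}
In both cases $kg$ equals $T$, up to the rounding of the gains. Those simulations start the observer at zero, so Remark~\ref{rm:all} explains why the two designs were seen to give nearly the same plant trajectories.

\section{Conclusions}

For a linear SISO plant with equal order and relative degree and a constant disturbance, the closed-loop polynomial under ADRC is $sPD+\beta N$, and the nominal plant shows that $s^{\rho+1}D+N=kg$. Eigenvalue assignment therefore takes one division and one real factorization, which proves the theorem of~\cite{bsn} together with its conjectured extension. As in that work, computing the gains requires the plant parameters, and tuning without them is not addressed here.

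\end{document}
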